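# Witness Reversal: A Sharp Batch-Size Threshold for Post-Training with Standardized Energy Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The energy witness assigns each generated sample a reward that reflects the mismatch between two populations. In practice it is estimated from $K$ generated and $M$ real reference samples, and then z-scored within a group of $m$ rollouts. Either step alone preserves descent of the energy distance. We ask how many references are needed for the two steps to preserve it together, and we answer this for spherical and Gaussian targets in high dimension $d$. Once the generator matches the first three moments, the mean advantage is, to leading order, a positive multiple of

$$\Big(1-\frac{\tau^\star}{\tau}\Big)\times\text{exact witness},\qquad \tau=\frac Kd\Big(1+\frac KM\Big),\qquad \tau^\star=\frac{24(m-1)}{5m(m+1)}.$$

Below the threshold, the expected update increases the energy distance and the target is unstable. Generators that start close to the target can then collapse toward a union of lower-dimensional spheres. Above the threshold, perturbations of every fixed degree decay. Clipping does not remove the reversal, and every odd scale-free advantage rule has an unstable regime.

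## 1 Introduction

A model of cellular responses should reproduce a whole population, including its heterogeneity. PerturbCellRL, introduced by Wu et al. [1], pursues this goal by reinforcement learning. Each generated cell is scored by the witness function of the energy distance, and the policy gradient of this reward is a descent direction.

The implemented reward differs from the ideal one in two ways. It is **estimated** from a batch of reference cells, and it is **standardized** within each group of rollouts. Wu et al. show that descent survives either change alone. They show that it survives both if the estimation noise is symmetric, and they note that the central limit theorem makes the noise approximately symmetric [1, Corollary 2]. This raises a question: *how large must the reference batch be for the standardized witness to point toward the target?*

We show that the batch must scale with the dimension, even though the noise is asymptotically Gaussian throughout the regime we study. An error in the generator changes both the mean and the skewness of the estimated witness, and a standardized advantage responds to both. In high dimension the two responses are proportional and have opposite signs. Their ratio is set by $d/K$.

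We compute the resulting gain for errors of each polynomial degree (Theorem 1) and find the exact batch size above which all gains are positive (Theorem 2). We then show that this threshold governs the spectrum at the target (Theorem 3) and the long-time behavior of a nonparametric family of generators (Theorem 4). In that family, training below the threshold invents cell types that express only one gene module each.

## 2 Related Work

**Distributional rewards.** The energy distance has unbiased sample gradients [2], and score-function methods fine-tune generators with kernel discrepancies [1, 3]. The closest negative result is due to Arabi et al. [4]. On a finite alphabet, they show that the sign of a leave-one-out witness fails to fit outcomes rarer than the inverse group size. They and Gao et al. [5] also analyze the bias caused by centering rewards that depend on groupmates. Our mechanism is different: the references are independent of the group, and the uniform target has no rare outcomes and is exactly stationary.

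**Normalization under skewed noise.** Sign-based updates are known to follow medians and to fail under asymmetric noise [6, 7]. Group standardization can make probability forecasts overconfident [8], and Liu et al. [9] propose removing it. For $m=2$ and $K=M=1$, the standardized witness is the four-point sign kernel of Bergsma and Dassios [10]. They give an eight-point example in which the associated sign covariance is negative. These works establish bias or particular counterexamples. To our knowledge, the reversal identity and the threshold below are new.

**Tools.** The link between Taylor coefficients and spectra of kernels on high-dimensional spheres goes back to Schoenberg [11]; see also [12]. Our expansion combines Lindeberg's replacement method with a finite-dimensional form of Malliavin's integration by parts.

## 3 Method

### 3.1 Problem Setup and Motivation

**Problem setup.** We first work with unit-norm features. Let $P$ and $Q$ be the target and generated laws on $S^{d-1}$, and let $\sigma$ be the uniform law. Section 3.4 treats unnormalized Gaussian data. The witness and the energy distance are

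$$w_Q(x)=\int\|x-y\|\,(Q-P)(dy),\qquad D(Q,P)=\int w_Q\,d(P-Q).$$

Independently draw rollouts $X_1,\dots,X_m\sim Q$, generated references $X'_1,\dots,X'_K\sim Q$, and real references $Y_1,\dots,Y_M\sim P$. The estimator of [1], without the control-cell input, is

$$\widehat w(x)=\frac1K\sum_k\|x-X_k'\|-\frac1M\sum_j\|x-Y_j\|.$$

The first rollout receives the advantage $\psi(\widehat w(X_1),\dots,\widehat w(X_m))$, and the others are treated symmetrically. We call $\psi:\mathbb R^m\to\mathbb R$ a *scale-free rule* if:

- it is bounded, Borel, almost everywhere continuous, odd, and symmetric in its last $m-1$ arguments;
- $\psi(cr+b\mathbf 1)=\psi(r)$ for all $c>0$ and $b\in\mathbb R$;
- its Gaussian response $H(t)=\mathbb E\,\psi(Z+te_1)$, with $Z\sim\mathcal N(0,I_m)$, satisfies $H'(0)>0$.

Examples are the z-score (with divisor $m$, and zero on constant vectors), the clipped z-score used in [1], and the centered rank $\sum_j\operatorname{sign}(r_1-r_j)$.

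**Expected update.** Let $\varphi_Q(x)$ be the mean advantage given $X_1=x$. We study

$$\partial_tQ_t=\big(\varphi_{Q_t}-\mathbb E_{Q_t}\varphi_{Q_t}\big)\,Q_t. \tag{1}$$

This is the natural policy-gradient flow. It is also the reweighting performed by a functional DiffusionNFT step when the generator fits its own samples [1, Appendix H]. The map $Q\mapsto\varphi_Q$ is bounded and Lipschitz from total variation to the supremum norm, so (1) has a unique global solution. Along it,

$$\frac{d}{dt}D(Q_t,P)=-2\kappa(Q_t),\qquad \kappa(Q)=\operatorname{Cov}_Q(w_Q,\varphi_Q).$$

Here $\kappa$ is the descent coefficient of [1]. Our question concerns its sign.

**Scaling.** We fix $m\ge2$ and $\psi$, and let $d\to\infty$ with $K/d$ and $M/d$ converging to positive finite limits. Set

$$\tau=\lim\frac Kd\Big(1+\frac KM\Big),\qquad \beta=\frac2{\sqrt\tau},\qquad \Lambda=\frac{K\beta H'(0)}{\sqrt2}>0.$$

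On the sphere, $\|x-y\|=\sqrt2\,\big(1-s(\langle x,y\rangle)\big)$, where

$$s(u)=1-\sqrt{1-u}=\sum_{n\ge1}s_nu^n=\frac u2+\frac{u^2}8+\frac{u^3}{16}+\frac{5u^4}{128}+\cdots.$$

Writing $[u^n]$ for a Taylor coefficient, define the *gain* at degree $n$ by

$$g_n=\frac{[u^n]\,H(\beta s(u))}{\beta H'(0)\,s_n}. \tag{2}$$

A linear response $H$ would give $g_n=1$ at every degree.

### 3.2 Reversal of the Witness

Fix a constant $B$. Let $\mathcal Q_n$ consist of the laws on $S^{d-1}$ whose moments of degree less than $n$ equal those of $\sigma$, and which satisfy

$$\int \exp\big(\sqrt d\,|\langle x,y\rangle|/B\big)\,Q(dy)\le2\quad\text{for all }x\in S^{d-1}.$$

We take $B$ large enough that $\sigma$ qualifies. Subject to this tail bound, $\mathcal Q_3$ contains all centered isotropic laws, and $\mathcal Q_4$ contains all symmetric isotropic laws.

**Theorem 1 (Gain identity).** *Fix $n\ge3$. Suppose that either*

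*(a) $P=\sigma$; or*

*(b) $K=M$, $P\in\mathcal Q_n$, and $P\ge\epsilon\sigma$ for a fixed $\epsilon>0$.*

*Then, uniformly over $Q\in\mathcal Q_n$, there are constants $c_Q$ such that*

$$\sup_x\big|\varphi_Q(x)-c_Q-\Lambda g_n\,w_Q(x)\big|=o(d^{1-n/2}),\qquad \kappa(Q)=\Lambda g_n\operatorname{Var}_Q(w_Q)+o(d^{1-n}).$$

The natural size of $w_Q$ on $\mathcal Q_n$ is $d^{-n/2}$. Whenever its standard deviation has this order and $g_n<0$, the update increases the energy distance for large $d$. Appendix B gives the proof.

For intuition, suppose $\langle x,X'\rangle$ has excess kurtosis under $Q$. This lowers the mean of $\widehat w(x)$, so the exact witness discourages $x$. However, the decrease comes from occasional references unusually close to $x$. The estimate becomes more left-skewed, and its median can rise while its mean falls.

**Theorem 2 (Sharp threshold).** *Let $\tau^\star=-8H'''(0)/(5H'(0))$.*

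1. *Every scale-free rule satisfies*
$$g_1=g_2=1,\qquad g_3=1-\frac{5\tau^\star}{6\tau},\qquad g_4=1-\frac{\tau^\star}{\tau}.$$
*It also has a degree $n\geq3$ with $g_n<0$ for all sufficiently small $\tau$.*
2. *For the z-score, $\tau^\star=\dfrac{24(m-1)}{5m(m+1)}$. For the centered rank, $\tau^\star=\dfrac45$. In both cases, all gains are positive if and only if $\tau>\tau^\star$.*
3. *Clipping the z-score at any level does not decrease $\tau^\star$.*

For z-scores and ranks, kurtosis is therefore the first feature to be trained backward as the batch shrinks. Appendix C gives the proof.

### 3.3 Instability and Collapse

In this subsection $P=\sigma$. By rotation invariance, $\sigma$ is stationary for all $K$ and $M$. The linearization of (1) at $\sigma$ acts as a scalar $\lambda_n$ on the space $\mathcal H_n$ of spherical harmonics of degree $n\ge1$.

**Theorem 3 (Spectrum at the target).** *For every fixed $n\ge1$,*

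$$\lambda_n=-\sqrt2\,\Lambda\,n!\,s_n\,d^{-n}\big(g_n+o(1)\big),\qquad \sup_{j\ge n}|\lambda_j|=O(d^{1-n/2}).$$

*If some gain is negative, the target is thus linearly unstable for all large $d$. If all gains are positive, every fixed degree is stable for large $d$, and $\sup_j\lambda_j\le C_Ld^{-L}$ for every $L$.*

To follow the dynamics far from the target, split the coordinates into $\ell\ge2$ modules of equal size. Let $p_b(x)$ be the squared norm of module $b$, and define

$$W(x)=\frac{\ell\sum_bp_b(x)^2-1}{\ell-1}\in[0,1].$$

Real cells spread their expression evenly, with $\mathbb E_\sigma W=O(1/d)$. At the other extreme, $W(x)=1$ exactly when all modules but one vanish. Call a law *modular* if it is invariant under orthogonal maps within modules and under permutations of the modules.

**Theorem 4 (Collapse and recovery).** *Fix $\ell\ge2$ and $\delta\in(0,\frac12)$. For all sufficiently large multiples $d$ of $\ell$, and every modular $Q_0$ with full support, the following hold.*

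1. *If $\tau<\tau^\star$ and $\mathbb E_{Q_0}W\ge\delta$, then $Q_t(W>1-\delta)\to1$ as $t\to\infty$.*
2. *If $\tau>\tau^\star$, then $\limsup_{t\to\infty}t^{-1}\int_0^t\mathbb E_{Q_r}W\,dr\le\delta$.*

For example, let $Q_0=(1-2\delta)\sigma+2\delta\nu$, where $\nu$ is a smooth modular law supported on $\{W\ge\frac12\}$. This generator has a smooth positive density, matches three moments exactly, and is within $2\delta$ of the target in total variation. Below the threshold, it ends at total variation distance $1-O(1/d)$. Appendices D and E prove Theorems 3 and 4.

### 3.4 Gaussian Targets

**Proposition 5 (Identity features).** *Let the target be $\mathcal N(0,I_d/d)$, with distances measured in $\mathbb R^d$. Suppose the generator outputs $rx$, where the direction $x\sim Q$ is trained and the independent radius $r$ has the correct law. Average $w_Q$ and $\varphi_Q$ over $r$. Then Theorems 1(a), 3, and 4 hold with the same gains.*

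Appendix F gives the proof.

## 4 Worked Settings

The table evaluates the asymptotic z-score threshold at $d=1000$.

| Group size $m$ | $\tau^\star$ | Critical $K$ when $M=K$ | Critical $K$ when $M\gg K$ |
|---|---|---|---|
| 2 | $4/5$ | 400 | 800 |
| 4 | $18/25$ | 360 | 720 |
| 8 | $7/15$ | 233 | 467 |
| 16 | $9/34$ | 132 | 265 |

**Batch sizes in use fall below the threshold.** The scDFM experiments of [1] use 1,000 features, $m=8$, and $K=56$ or $120$. For any $M\ge K$, these sizes give $\tau\le0.24$, where $g_3$ and $g_4$ are both negative. This is compatible with the improvements reported there, since degrees one and two remain stable.

**More real cells can cause the reversal.** Increasing $M$ decreases $\tau$. At $K=300$ and $m=8$, the gain $g_4$ is positive for $M=300$ and negative for $M=3000$.

**An independent normalizer restores descent.** Divide the centered rewards, without clipping, by a group-level scale $\varsigma$ that is bounded away from zero and independent of the references given the rollouts. One choice is a positive constant plus the group standard deviation computed from a second reference batch. Since $\widehat w$ is conditionally unbiased,

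$$\kappa=\mathbb E\big[\varsigma^{-1}\operatorname{Var}_{\rm group}(w_Q)\big]\ge0$$

for all $K$, $M$, and $d$. A constant $\varsigma$ recovers the proposal of [9].

## 5 Conclusion

Estimation and standardization together multiply the energy witness by a gain that depends on the degree of the generator's error. For z-scores, all gains are positive exactly when the limit of $K(1+K/M)/d$ exceeds $24(m-1)/(5m(m+1))$. Below this value, the expected update can turn a nearly correct population into a collapsed one.

**Limitations and future work.** The results are asymptotic and concern the expected update (1), without a network or a reference penalty. We report no experiments. The degree-four drift has size $1/d$, so it is slow, and the collapsed laws have energy distance only $O(d^{-2})$ from the target. Above the threshold, we do not exclude superpolynomially slow growth at degrees that increase with $d$. For clipped z-scores, we do not prove positivity of all higher gains. Real expression data are anisotropic, and the effective dimension that should replace $d$ remains to be identified.

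## A Smoothing by the Reference Batch

Fix a smooth function $\tilde s$ that equals $s$ on $[-\frac12,\frac12]$ and has positive derivative on $[-2,2]$. We apply it to vectors coordinatewise. Let $X$ be the matrix with columns $X_i$, and let $G=X^\top X$. Define

$$R=\frac KM\sum_{j\le M}\tilde s(X^\top Y_j)-\sum_{k\le K}\tilde s(X^\top X_k').$$

Let $\mathcal G$ be the set of symmetric matrices with unit diagonal and $\|G-I\|\le\frac12$.

Suppose all sampling laws lie in $\mathcal Q_3$, and condition on any value of $X_1$. Every inner product between distinct samples is then $O(d^{-1/2})$ in each $L^p$. Outside an event of probability $O(de^{-c\sqrt d})$, we have $G\in\mathcal G$ and $R_i=K\widehat w(X_i)/\sqrt2$. This probability is smaller than every power of $1/d$. We may therefore take the advantage to be $\psi(R)$, and insert or remove the indicator of $\{G\in\mathcal G\}$.

For $y\sim\sigma$, the vector $X^\top y$ has the law of $G^{1/2}V$, where $V$ has density proportional to $(1-|v|^2)^{(d-m-2)/2}$ on the unit ball of $\mathbb R^m$.

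**Lemma 1 (Uniform smoothness).** *Let $T=\eta\sum_{j\le N}\tilde s(G^{1/2}V_j)$, where the $V_j$ are independent copies of $V$, and $\eta$ and $N/d$ lie in a fixed compact subset of $(0,\infty)$. For every $L$ and all large $d$, the derivatives of*

$$F(G,t)=\mathbb E\,\psi(t+T)$$

*of order at most $L$ are bounded on $\mathcal G\times\mathbb R^m$, uniformly in $d$. The same holds with $T-T'$ in place of $T$, where $T'$ is an independent sum of the same form.*

*Proof.* **Step 1: Define a class of weights.** Consider functions $f(G,v)=f_0(G,v)(1-|v|^2)^{-r}$ with $f_0$ smooth up to the boundary. Call $N^{-1}\sum_jf(G,V_j)$ an *average*. Call $\sum_jf(G,V_j)$ a *sum* if $f(G,0)=0$ for all $G$.

Since $|V|^2$ is $\mathrm{Beta}(\frac m2,\frac{d-m}2)$,

$$\mathbb E\,|V|^p(1-|V|^2)^{-r}=O(d^{-p/2}).$$

Hence averages are bounded in every $L^p$. Each term of a sum has $L^p$ norm $O(d^{-1/2})$, and has mean $O(1/d)$ because $\mathbb EV=0$. By the Marcinkiewicz–Zygmund inequality, sums are also bounded in every $L^p$.

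Let $\nabla_i=N^{-1}\sum_j(G^{-1/2}e_i)\cdot\nabla_{V_j}$. Then

$$\nabla_iT_l=\delta_{il}J_i,\qquad J_i=\frac\eta N\sum_j\tilde s'\big((G^{1/2}V_j)_i\big)\ge c>0.$$

Applying $\nabla_i$ to the joint log-density of the $V_j$ gives

$$\Sigma_i=-\frac{d-m-2}N\sum_j\frac{(G^{-1/2}V_j)_i}{1-|V_j|^2},$$

which is a bounded multiple of a sum.

Let $\mathcal A$ consist of the polynomials, with bounded coefficients, in sums, averages, and the $J_i^{-1}$. Its elements are bounded in every $L^p$. It is closed under $\nabla_i$, which sends sums to averages and averages to $N^{-1}$ times averages. It is also closed under derivatives in $G$, which preserve both types.

**Step 2: Integrate by parts.** Let $\psi$ be smooth and $A\in\mathcal A$. For large $d$ the density vanishes to high order at the boundary, so

$$\mathbb E\big[(\partial_i\psi)(t+T)\,A\big]=-\mathbb E\Big[\psi(t+T)\big(\nabla_i(A/J_i)+\Sigma_iA/J_i\big)\Big].$$

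The $G$-derivatives of $T$ belong to $\mathcal A$. By induction, each derivative of $F$ has the form $\mathbb E[\psi(t+T)A]$ with $A\in\mathcal A$. It is therefore bounded by $C\|\psi\|_\infty$.

Since $T$ has a density, mollification and the Arzelà–Ascoli theorem extend the bounds to bounded Borel $\psi$. For the last claim, apply the chain rule to $\mathbb EF(G,t-T')$ and use that the $G$-derivatives of $T'$ are bounded in every $L^p$. ∎

**Lemma 2 (Gaussian limit).** *Let $X$ be deterministic with $G\to I$. Let the references be independent with arbitrary laws in $\mathcal Q_3$, and let $R^-$ be $R$ with one generated reference omitted. Then*

$$\mathbb E\,\psi\big(R^--\tilde s(u)\big)\to f_\infty(u):=\mathbb E\,\psi\big(Z-\beta\tilde s(u)\big).$$

*Proof.* Each vector $\tilde s(X^\top y)$ has mean $\mathbf 1/(8d)+O(d^{-3/2})$, covariance $G/(4d)+O(d^{-3/2})$, and third absolute moments $O(d^{-3/2})$. Thus $\mathbb ER^-\to0$, and

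$$\operatorname{Cov}(R^-)=\frac{K^2/M+K-1}{4d}\,G+o(1)\to\beta^{-2}I.$$

Lyapunov's central limit theorem gives $R^-\Rightarrow Z/\beta$. The claim follows because $\psi$ is bounded, almost everywhere continuous, and scale invariant. ∎

Pointwise convergence together with uniform bounds on derivatives of each order implies convergence of the derivatives, by Arzelà–Ascoli. Since $H$ is odd, the coefficient of $u_1^n$ in $f_\infty$ is

$$b_n=-[u^n]H(\beta s(u))=-\beta H'(0)\,s_n\,g_n. \tag{3}$$

## B Proof of the Gain Identity

Put $\Delta(x)=\int\langle x,y\rangle^n(Q-P)(dy)=O(d^{-n/2})$.

**Step 1: Expand the exact witness.** The $s_j$ are positive and sum to one, so $|s(u)-\sum_{j\le n}s_ju^j|\le|u|^{n+1}$ on $[-1,1]$. Moments of degree below $n$ cancel, and hence

$$w_Q(x)=-\sqrt2\,s_n\Delta(x)+O(d^{-(n+1)/2}). \tag{4}$$

**Step 2: Start with references from the target.** Let $\varphi^{(k)}(x)$ be the mean advantage when $X'_1,\dots,X'_k$ have law $Q$ and all other references have law $P$. In every case $X_1=x$ and $X_2,\dots,X_m\sim Q$. Thus $\varphi^{(K)}=\varphi_Q$.

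In case (b), swapping the two reference sets negates $R$ when $k=0$. Since $\psi$ is odd, $\varphi^{(0)}=0$.

In case (a), $\mathbb E[\psi(R)\mid X]$ for $k=0$ is a function of $G$ with bounded derivatives, by Lemma 1. Expand it to order $n-1$ at $I$. The remainder has expectation $O(d^{-n/2})$. The Taylor polynomial has degree below $n$ in each $X_i$, so its expectation is unchanged if $X_2,\dots,X_m$ are drawn from $\sigma$. By rotation invariance, that expectation does not depend on $x$.

In both cases,

$$\varphi^{(0)}(x)=\text{constant}+O(d^{-n/2}). \tag{5}$$

**Step 3: Replace one reference.** Sample each real reference from the component $\sigma$ with probability $\epsilon$ and from the rest of $P$ otherwise, taking $\epsilon=1$ in case (a). Let $\mathcal E$ be the event that at least $\epsilon M/2$ of them come from $\sigma$. Its complement is exponentially unlikely. With the $k$th generated reference omitted, set

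$$f_{k,X}(u)=\mathbb E\big[\mathbf 1_{\mathcal E}\,\psi(R^--\tilde s(u))\mid X\big].$$

Condition on the component labels and on all references except the real ones drawn from $\sigma$. Lemma 1 then shows that $f_{k,X}$ has uniformly bounded derivatives on $[-1,1]^m$ when $G\in\mathcal G$.

Lemma 2 applies along arbitrary sequences of laws and matrices. Therefore $\partial^\alpha f_{k,X}(0)\to\partial^\alpha f_\infty(0)$, uniformly in $k$, in $Q$, and in $X$ with $\|G-I\|\le d^{-1/4}$. This last condition holds with probability tending to one, uniformly in $x$ and $Q$.

Up to negligible error,

$$\varphi^{(k)}(x)-\varphi^{(k-1)}(x)=\mathbb E_{X_2,\dots,X_m}\int f_{k,X}(X^\top y)\,(Q-P)(dy).$$

Expand $f_{k,X}$ to order $n$ at zero. The remainder contributes $O(d^{-(n+1)/2})$, and terms of degree below $n$ cancel. For $|\alpha|=n$, the integral $I_\alpha(X)=\int(X^\top y)^\alpha(Q-P)(dy)$ is $O(d^{-n/2})$ for every $X$. Hence

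$$\varphi^{(k)}(x)-\varphi^{(k-1)}(x)=\sum_{|\alpha|=n}\frac{\partial^\alpha f_\infty(0)}{\alpha!}\,\mathbb E\,I_\alpha(X)+o(d^{-n/2}).$$

**Step 4: Average over the other rollouts.** There are three kinds of multi-index.

- If $\alpha=ne_1$, then $I_\alpha(X)=\Delta(x)$.
- If $\alpha=ne_i$ with $i\ge2$, then $\mathbb EI_\alpha(X)$ does not depend on $x$.
- Otherwise every $\alpha_i<n$. Each factor $\mathbb E\langle X_i,y\rangle^{\alpha_i}$ with $i\ge2$ is then constant in $y$, and $\int\langle x,y\rangle^{\alpha_1}(Q-P)(dy)=0$. So $\mathbb EI_\alpha(X)=0$.

Summing over $k$ and using (5) gives

$$\varphi_Q(x)=c_Q+Kb_n\Delta(x)+o(d^{1-n/2}).$$

Equations (3) and (4) turn this into the first claim of Theorem 1. Taking the covariance with $w_Q=O(d^{-n/2})$ gives the second. ∎

## C Proof of the Threshold

**Step 1: General rules.** The function $H$ is odd, bounded, and entire. Put $a=-H'''(0)/H'(0)=5\tau^\star/8$. Then

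$$\frac{H(\beta s)}{\beta H'(0)}=s-\frac{a\beta^2}6s^3+O(s^5),\qquad s(u)^3=\frac{u^3}8+\frac{3u^4}{32}+O(u^5).$$

This gives the stated values of $g_1,\dots,g_4$.

Since $H$ is bounded and $H'(0)>0$, some odd $n\ge3$ has $H^{(n)}(0)<0$. For this $n$, the coefficient $[u^n]H(\beta s(u))$ is a polynomial in $\beta$ with leading term $H^{(n)}(0)(\beta/2)^n/n!$. Hence $g_n<0$ for small $\tau$.

**Step 2: Compute the z-score response.** Project $Z+te_1$ onto $\mathbf 1^\perp$, choosing the first axis along the projection of $e_1$. The result is $\xi\sim\mathcal N(\theta e_1,I_{m-1})$, with $\theta=t\sqrt{(m-1)/m}$. The z-score equals $\sqrt{m-1}\,\omega$, where $\omega=\xi_1/|\xi|$.

At $\theta=0$, the variables $\omega$ and $|\xi|$ are independent. With $\mu=(m+1)/2$ and rising factorials,

$$\mathbb E_0[\omega\,\xi_1^{2j+1}]=(2j+1)!!\,\frac{\mathbb E_0|\xi|^{2j+1}}{\mathbb E_0|\xi|^{2j+2}}\propto(2j+1)!!\,\frac{(m/2)_j}{(\mu)_j}.$$

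Expand the likelihood ratio $e^{\theta\xi_1-\theta^2/2}$ and apply Kummer's identity $e^{-z}{}_1F_1(p;\mu;z)={}_1F_1(\mu-p;\mu;-z)$. This gives $H\propto\theta\,{}_1F_1(\frac12;\mu;-\theta^2/2)$, so

$$\frac{H'(t)}{H'(0)}=\sum_{j\ge0}\frac{(3/2)_j}{(\mu)_j\,j!}\Big(-\frac{m-1}{2m}\,t^2\Big)^j. \tag{6}$$

Thus $a=3(m-1)/(m(m+1))$, which is the claimed threshold. The response of the centered rank is a multiple of the $m=2$ z-score response, so it has the same gains.

**Step 3: Clipping.** Write the clipped z-score as $c(\omega)$. Its first and third $\theta$-derivatives in mean are $\mathbb E_0[c(\omega)\xi_1]$ and $\mathbb E_0[c(\omega)(\xi_1^3-3\xi_1)]$. Since $\mathbb E_0|\xi|^3=m\,\mathbb E_0|\xi|$,

$$a=\frac{m-1}m\Big(3-m\,\frac{\mathbb E_0[c(\omega)\omega^3]}{\mathbb E_0[c(\omega)\omega]}\Big).$$

The function $c(\omega)/\omega$ is nonincreasing in $\omega^2$. Chebyshev's association inequality, under the law weighted by $\omega^2$, bounds the last ratio by its unclipped value $\mathbb E_0\omega^4/\mathbb E_0\omega^2$. This proves part 3.

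**Step 4: Write each gain as an alternating sum.** It remains to show that the z-score has $g_n>0$ when $n\ge5$ and $\tau>\tau^\star$. Put $N=n-1\ge4$ and $\chi=5\tau^\star/(6\tau)<\frac56$.

Since $u=s(2-s)$, Lagrange inversion gives

$$[u^n]H(\beta s(u))=\frac\beta n\,[s^N]\,H'(\beta s)(2-s)^{-n}.$$

For $2j\le N$ we have $[s^{N-2j}](2-s)^{-n}=2^{-n-N}4^j\binom{2N-2j}N$. Substituting (6) yields the finite sum

$$g_n=1-\rho_0+\rho_0\rho_1-\rho_0\rho_1\rho_2+\cdots,\qquad \rho_j=\frac{\chi(j+3/2)}{j+1}\cdot\frac\mu{\mu+j}\cdot f(j)\cdot f(j+\tfrac12), \tag{7}$$

where $f(y)=(N-2y)/(N-y)$ for $y<N/2$, and $f(y)=0$ otherwise.

Define the tails by $S_j=1-\rho_jS_{j+1}$, with $S_j=1$ when $\rho_j=0$. Then $g_n=S_0$.

**Step 5: Bound the tails.** Call a sequence $(x_j)_{j\ge2}$ *regular* if it is nonincreasing, takes values in $[0,1]$, and satisfies

$$x_{j-1}(x_j-x_{j+1})\le x_{j-1}-x_j\qquad(j\ge3).$$

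Products of regular sequences are regular, because

$$\begin{aligned}
x_{j-1}y_{j-1}(x_jy_j-x_{j+1}y_{j+1})
&=x_{j-1}y_{j-1}\big[(x_j-x_{j+1})y_j+x_{j+1}(y_j-y_{j+1})\big]\\
&\le(x_{j-1}-x_j)y_{j-1}+x_j(y_{j-1}-y_j)\\
&=x_{j-1}y_{j-1}-x_jy_j.
\end{aligned}$$

The first two factors in (7) are convex, decreasing, and at most one for $j\ge2$. They are therefore regular.

For the last two factors, take $y\ge3$. If $f(y)=0$, the inequality is immediate. Otherwise,

$$\frac{f(y-1)-f(y)}{f(y)-f(y+1)}\ge\frac{N-y-1}{N-y+1}\ge\frac{N-2y+2}{N-y+1}=f(y-1).$$

Thus $(\rho_j)$ is regular. Equivalently, $\rho_j/(1+\rho_{j+1})\le\rho_{j-1}/(1+\rho_{j-1})$ for $j\ge3$. We claim that

$$\frac1{1+\rho_{j-1}}\le S_j\le\frac1{1+\rho_j}\qquad(j\ge3). \tag{8}$$

This holds when $\rho_j=0$. If it holds at $j+1$, then

$$1-\frac{\rho_j}{1+\rho_{j+1}}\le S_j\le1-\frac{\rho_j}{1+\rho_j},$$

and regularity gives (8) at $j$. Backward induction proves the claim.

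**Step 6: Bound $S_2$.** For numbers in $[0,1]$, the property $x_3\ge2x_2-1$ is preserved by products. This is immediate if $x_2$ or $y_2$ is below $\frac12$. Otherwise it follows from $(2x_2-1)(2y_2-1)\ge2x_2y_2-1$.

The property holds for the constant $7\chi/6$ and for $\mu/(\mu+j)$. It also holds for both $f$-factors. Indeed, let $y\ge2$. If $f(y)\le\frac12$ there is nothing to prove, and otherwise $N-y>2y\ge4$ and

$$\frac{1-f(y+1)}{1-f(y)}\le\frac{y+1}y\cdot\frac{N-y}{N-y-1}\le\frac32\cdot\frac43=2.$$

The first factor of (7) equals $7\chi/6$ at $j=2$, and $\frac{27}{28}$ times this at $j=3$. Hence $\rho_3\ge\frac{27}{28}(2\rho_2-1)$, which implies $1+\rho_3\ge\frac{27}{14}\rho_2$. By (8),

$$S_2\ge1-\frac{\rho_2}{1+\rho_3}\ge\frac{13}{27}.$$

**Step 7: Conclude.** We have $g_n=1-\rho_0+\rho_0\rho_1S_2$, with $\rho_0,\rho_1>0$. This is positive if $\rho_0\le1$.

Suppose $\rho_0>1$. From (7), with $\chi<\frac56$, $\mu\ge\frac32$, and $N\ge4$,

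$$1-\frac1{\rho_0}<\frac15\cdot\frac{N-3}{N-1},$$

$$\frac{\rho_1}{\rho_0}=\frac56\cdot\frac\mu{\mu+1}\cdot\frac{(2N-1)(2N-4)}{(2N-2)(2N-3)}\cdot\frac{N-3}{N-1}\ge\frac7{15}\cdot\frac{N-3}{N-1}.$$

Since $\frac7{15}\cdot\frac{13}{27}>\frac15$, we get $\rho_1S_2>1-1/\rho_0$. This says that $g_n>0$. ∎

## D Proof of the Spectral Formula

Write $Q=(1+h)\sigma$ with $\int h\,d\sigma=0$. Differentiating the product of the sampling densities shows that the linearization of (1) is

$$\mathcal Lh(x)=\mathbb E\Big[\psi\cdot\big((m-1)h(X_2)+Kh(X_1')\big)\,\Big|\,X_1=x\Big],$$

where all samples have law $\sigma$ and $\psi$ denotes the advantage.

This is an integral operator with a rotation-invariant kernel bounded by $(K+m)\|\psi\|_\infty$. Its Hilbert–Schmidt norm gives $\lambda_j^2\dim\mathcal H_j=O(d^2)$, uniformly in $j$. For $j\ge n$ we have $\dim\mathcal H_j\ge\dim\mathcal H_n\sim d^n/n!$. This proves the tail bound.

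Let $C_n$ be the Gegenbauer polynomial for $S^{d-1}$ with $C_n(1)=1$, and put $U=X^\top X_1'$. The Funk–Hecke formula gives

$$\lambda_n=(m-1)\,\mathbb E[\psi\,C_n(G_{12})]+K\,\mathbb E[\psi\,C_n(U_1)].$$

We use the standard identities

$$\mathbb E\,C_n(U_1)^2=\frac1{\dim\mathcal H_n},\qquad \mathbb E\big[U_1^nC_n(U_1)\big]=\frac{n!}{d(d+2)\cdots(d+2n-2)}.$$

By Lemma 1, $\mathbb E[\psi(R)\mid X,X_1']$ is a function of $(G,U)$ with bounded derivatives. Expand it to total order $n$ at $(I,0)$. The remainder has $L^2$ norm $O(d^{-(n+1)/2})$. By Cauchy–Schwarz, it contributes $O(d^{-n-1/2})$ to each expectation above.

A monomial in the inner products is orthogonal to $C_n(U_1)$ unless it has degree at least $n$ in both $X_1$ and $X_1'$. Among monomials of total order at most $n$, only $U_1^n$ qualifies. Its coefficient tends to $b_n$ by Lemma 2. Likewise, only $G_{12}^n$ pairs with $C_n(G_{12})$, and its coefficient is bounded. Therefore

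$$\lambda_n=K\,n!\,d^{-n}\big(b_n+o(1)\big)+O(d^{-n}),$$

and (3) gives the stated formula. The remaining claims follow by combining it with the tail bound. ∎

## E Proof of Collapse and Recovery

**Step 1: Compute the drift on modular laws.** Modularity is preserved by (1), by uniqueness of solutions. Under a modular law $Q$, the inner product $\langle x,y\rangle$ is distributed as

$$\sum_b\sqrt{p_b(x)p_b(y)}\;T_b,$$

where the $T_b$ are independent first coordinates of uniform points on $S^{d/\ell-1}$, independent of $p(y)$. This variable is symmetric, has variance $1/d$, and is sub-Gaussian with variance proxy $\ell/d$. Hence all modular laws lie in $\mathcal Q_4$, with $B$ depending only on $\ell$.

Write $\overline W_Q=\mathbb E_QW$. By exchangeability, $p(y)-\mathbf 1/\ell$ has mean zero and covariance $\overline W_Q/\ell$ times the projection onto $\mathbf 1^\perp$. Also $|p(x)-\mathbf 1/\ell|^2=(\ell-1)W(x)/\ell$. Therefore

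$$d^2\,\mathbb E_Q\langle x,y\rangle^4=3\ell^2\,\mathbb E_Q\langle p(x),p(y)\rangle^2+O(1/d)=3+3(\ell-1)\overline W_Q\,W(x)+O(1/d).$$

Under $\sigma$ the left side is $3+O(1/d)$. Theorem 1 and (4) now give

$$\varphi_Q=c_Q+\gamma\big(\overline W_Q\,W+e_Q\big),\qquad \gamma=-3\sqrt2\,(\ell-1)\,s_4\,\Lambda\,g_4\,d^{-2},$$

where $\|e_Q\|_\infty\le\varepsilon$ for all modular $Q$, and $\varepsilon\to0$ as $d\to\infty$. The constant $\gamma$ is positive when $\tau<\tau^\star$ and negative when $\tau>\tau^\star$.

Rescale time by $|\gamma|$. Write $\overline W_t=\overline W_{Q_t}$ and $A_t=\int_0^t\overline W_r\,dr$. Integrating (1) gives

$$\frac{dQ_t}{dQ_0}\propto\exp\big(\pm A_tW+E_t\big),\qquad\|E_t\|_\infty\le\varepsilon t, \tag{9}$$

where the sign is that of $\gamma$.

**Step 2: Below the threshold.** The assumption $\overline W_0\ge\delta$ implies $Q_0(W\ge3\delta/4)\ge\delta/4$. As long as $\overline W$ has stayed at least $\delta/4$, equation (9) gives

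$$Q_t(W\le\delta/2)\le\frac4\delta\exp\Big(-\frac{\delta^2t}{16}+2\varepsilon t\Big).$$

Take $\varepsilon\le\delta^2/64$. The right side is then at most $\frac14$ after a time $t_0$ that depends only on $\delta$, and this forces $\overline W_t\ge3\delta/8$.

For $t\le t_0$, use

$$\frac d{dt}\overline W_t=\overline W_t\operatorname{Var}_{Q_t}(W)+\operatorname{Cov}_{Q_t}(W,e_{Q_t})\ge-\varepsilon.$$

If also $\varepsilon t_0\le\delta/2$, then $\overline W_t\ge\delta/2$ on this interval.

Hence $\overline W_t$ never reaches $\delta/4$, and $A_t\ge\delta t/4$ for all $t$. Using (9) again,

$$Q_t(W\le1-\delta)\le\frac{\exp(-\delta^2t/8+2\varepsilon t)}{Q_0(W\ge1-\delta/2)}\to0.$$

The denominator is positive because $Q_0$ has full support.

**Step 3: Above the threshold.** With the negative sign, (9) gives

$$\overline W_t\le\frac\delta2+\frac{\exp(-\delta A_t/4+2\varepsilon t)}{Q_0(W\le\delta/4)}.$$

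For all large $t$, the inequality $A_t\ge\delta t$ therefore implies $A_t'=\overline W_t<\delta$. So $A_t-\delta t$ is bounded above, which proves part 2. ∎

## F Proof for Gaussian Targets

The direction of a Gaussian sample has law $\sigma$ and is independent of its radius. For radii $r$ and $r'$,

$$\|rx-r'y\|=\sqrt2\,\big(c-c\,s(\vartheta\langle x,y\rangle)\big),\qquad c=\sqrt{\frac{r^2+r'^2}2},\qquad \vartheta=\frac{rr'}{c^2}\le1.$$

Conditionally on all radii, the reward vector differs from $R$ in two ways. Each $\tilde s(u)$ becomes $c\,\tilde s(\vartheta u)$, with $c$ and $\vartheta$ depending on the pair of samples. In addition, coordinate $i$ is shifted by

$$\zeta_i=\sum_kc(r_i,r_k')-\frac KM\sum_jc(r_i,r_j''),$$

where $r_i$, $r_k'$, and $r_j''$ are the radii of the rollouts, generated references, and real references.

With probability $1-O(de^{-c_0d^{1/3}})$, all radii lie within $d^{-1/3}$ of one. Condition on this event and on the rollout radii. The reference radii remain independent and identically distributed, so $\zeta_i-\zeta_1$ has mean zero. The mixed derivative of $c$ is bounded near $(1,1)$, so each of the $O(d)$ terms in $\zeta_i-\zeta_1$ has range $O(d^{-2/3})$. By Hoeffding's inequality, $|\zeta_i-\zeta_1|\le d^{-1/7}$ outside an event whose probability is smaller than every power of $1/d$. The common shift $\zeta_1$ does not affect $\psi$.

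For the remaining radii, the functions $c\,\tilde s(\vartheta\,\cdot)$ vanish at zero and converge uniformly to $\tilde s$ with all derivatives. The proof of Lemma 1 does not require identical summands. It uses only their vanishing at zero, uniform bounds on their derivatives, and a positive lower bound on their slopes. It therefore applies here. In Lemma 2, each mean and covariance changes by $o(1/d)$ and the added shift tends to zero, so the limit is unchanged.

The expansions of Appendices B and D thus hold conditionally on these radii, with uniform errors, and we average them over the radii. Equation (4) acquires the factor $\mathbb E[c\,\vartheta^n]=1+o(1)$. This proves Theorems 1(a) and 3 in the Gaussian setting. Appendix E uses only these expansions and orthogonal symmetry, so Theorem 4 follows as well. ∎
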